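# Few Targets, Many Cells: An Exponential Trade-Off in Steady-State Causal Discovery with Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bicycle model describes a perturbation screen by the steady states of a linear stochastic system on $G$ genes. Its original identifiability guarantees perturb every gene, while recent work shows that, under nondegeneracy conditions, one target can suffice. We determine what such savings cost in cells. We assume a regulatory matrix of spectral norm at most $\rho<1$, bounded means and noise levels, and no sparsity. (i) At *every* network with some slack in the norm bound, and for every set of $k$ targets, certifying the network to constant accuracy takes $e^{\Omega(G/k)}/k$ cells, whichever combinations of the targets are perturbed. (ii) Even with adaptively chosen targets, $N$ cells give constant average error on unseen knockouts, under a suitable local prior, if $k\log(NG)\le cG$. (iii) The order of the exponent is optimal. After a Gaussian perturbation of any network, $e^{O(G/k)}\mathrm{poly}(G)$ cells suffice with high probability, even with unknown noise levels. This upper bound assumes $k\ge512$ and direct observation of the latent state, and it uses single-gene knockouts plus six joint knockouts with prescribed noise. For these networks, polynomially many cells suffice exactly when $k=\Omega(G/\log G)$.

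**Keywords:** Cyclic Graphs, Continuous Lyapunov Models, Interventions, Sample Complexity

## 1. Introduction

A perturbation screen has two budgets: the number of genes that can be targeted and the number of cells that can be measured. Causal models are attractive in this setting because they promise to economize on the first. A model fitted to some knockouts should predict the others.

Bicycle (Rohbeck et al., 2024) pursues this goal for networks with feedback. It treats each cell as a draw from the steady state of an Ornstein–Uhlenbeck process, in which a perturbation changes only the mechanisms of its targets. Its two positive identifiability theorems use $G$ conditions that together target all $G$ genes. There appears to be much room for improvement, since each condition supplies a whole covariance matrix. Indeed, Salehkaleybar (2026) shows that one intervention generically identifies a strongly connected system up to time scale, subject to spectral and rank assumptions. These results all assume exactly known moments.

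Here, we show how much of that room can be used with finite data. A knockout changes one row of the drift, so the change in covariance solves a Lyapunov equation whose right-hand side has rank two. Such solutions are numerically of low rank. Rohbeck et al. suggest low-rank methods as a way to accelerate Bicycle. We find that the same structure limits what any method can learn: beyond the control distribution, **a target gene measured in $N$ cells reveals no more than $O(\log(NG))$ matrix–vector products with the regulatory matrix.**

The number of cells therefore grows exponentially in $G/k$. We prove this at every network in a bounded class, extend it to adaptive screens and to prediction, and give a matching upper bound for randomly perturbed networks. Without structural assumptions such as sparsity, polynomially many cells reduce the number of targets from $G$ to order $G/\log G$, and no further.

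## 2. Related Work and Background

**Continuous Lyapunov Models.** Varando and Hansen (2020) and Dettling et al. (2023) study observational steady states. We use the known parametrization of observationally equivalent drifts by skew-symmetric matrices. Recke and Hansen (2026) obtain identifiability from non-Gaussian noise, which is outside our model.

**Interventional Identifiability.** The closest results are those of Rohbeck et al. (2024) and Salehkaleybar (2026) described above. Zweig et al. (2025) count the shift interventions needed for low-rank drifts. Hütter and Rigollet (2020) give estimation rates for cyclic structural equation models, a different model. We know of no earlier bounds relating the number of targets to the number of steady-state samples.

**Low-Rank Lyapunov Equations.** Krylov approximation and singular value decay for these equations are classical (Saad, 1990; Penzl, 2000), and Kressner et al. (2019) treat low-rank updates. Our eigenvalue separation (7) is a variant of inequalities of Baker et al. (2015) and Beckermann and Townsend (2017). We use it for an upper bound on sample size.

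**Control and System Identification.** Control energy can grow exponentially in the ratio of states to inputs (Pasqualetti et al., 2014; Olshevsky, 2016). Tsiamis and Pappas (2021) construct under-excited systems that are exponentially hard to learn from trajectories. They also bound controllability Gramians through the staircase form, as we do in Lemma 7. In their setting, systems with full-rank noise are easy. Our systems have full-rank noise, and the hardness holds at every instance because only snapshots are observed.

**Probabilistic Tools.** Gaussian conditioning on adaptive queries is standard in matrix–vector lower bounds (Simchowitz et al., 2018). Our random networks follow smoothed analysis (Sankar et al., 2006). Lemma 9 adapts the stratification by sparsity of Rudelson and Vershynin (2008).

## 3. Methods

### 3.1. Steady-State Model and Assumptions

Let $\beta$ be the regulatory matrix, with zero diagonal. Put $A=\beta^\top$, $B=I-A$ and $\Sigma=\operatorname{diag}(\sigma_g^2)$. An unperturbed cell has law $\mathcal N(\bar z,\omega)$, where

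$$B\bar z=\alpha,\qquad B\omega+\omega B^\top=\Sigma. \tag{1}$$

Write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $0<\rho<1$ and $\kappa\ge2$. The class $\Theta$ consists of all $\theta=(A,\Sigma,\bar z)$ with

$$\operatorname{diag}A=0,\qquad \|A\|\le\rho,\qquad \sigma_g^2,\ \bar z_g\in[1,\kappa]\ \text{ for all }g.$$

Unless stated otherwise, $c,C>0$ depend only on $\kappa$ and on a lower bound for $1-\rho$. They may change from line to line.

### 3.2. Perturbations

A *condition* $u$ consists of a target set $P$ and values $\hat\alpha_g\in[0,\kappa]$ and $\hat\sigma_g^2\in[1,\kappa]$ for $g\in P$, all chosen by the experimenter. These values replace $\alpha_g$ and $\sigma_g^2$. The matrix $A$ is replaced by $A^P=\Pi_PA$, where $\Pi_P$ sets the coordinates in $P$ to zero. With $B^P=I-A^P$, equation (1) then defines the law $p_\theta^u=\mathcal N(\bar z^u,\omega^u)$. A *knockout* has $\hat\alpha=0$.

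The *response* to gene $g$ is $\tau_g=(B^{\{g\}})^{-1}e_g$. It is the change in mean expression per unit change of $\hat\alpha_g$. Knocking out $g$ shifts the mean by $-\bar z_g\tau_g$.

### 3.3. Inference

An *experiment* observes $N$ cells in sequence. Each condition may depend on earlier cells and on internal randomness. We let the experiment observe the latent state itself. Our lower bounds then also hold for Bicycle's multinomial counts, which can be simulated from that state.

To measure difficulty at a single network, we must exclude procedures that merely guess it. Call an experiment *honest* if it outputs a set $\mathcal C$ of matrices with $\Pr_{\theta'}(\beta'\in\mathcal C)\ge0.9$ for every $\theta'\in\Theta$.

For a set of genes $T$, let $N^*(\theta,T,\varepsilon)$ be the least $N$ for which some honest experiment, with all targets in $T$, satisfies

$$\Pr_\theta(\operatorname{diam}\mathcal C<\varepsilon)\ge0.9.$$

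The diameter is taken in spectral norm, and $0<\varepsilon<\rho$. The experiment may be tailored to $\theta$.

## 4. Results

### 4.1. Lower Bounds

**Theorem 1 (Every network is hard).** *Let $\theta\in\Theta$ satisfy $\|\beta\|\le\rho-\varepsilon$. Let $T$ contain $k$ genes, with $1\le k\le G-\sqrt{2G}-1$, and put*

$$a=\frac{G-\sqrt{2G}-1}{k}-3.$$

*There is $\theta'\in\Theta$ with the same $\Sigma$ and $\bar z$, and with $\|\beta'-\beta\|=\varepsilon$, such that every condition $u$ with targets in $T$ satisfies*

$$\mathrm{KL}(p^u_\theta\,\|\,p^u_{\theta'})\le Ck\varepsilon^2\rho^{a}.$$

*Consequently, $N^*(\theta,T,\varepsilon)\ge c\,\rho^{-a}/(k\varepsilon^2)$.*

One alternative works for all $2^k$ target combinations at once. For $G=20{,}000$, $k=250$ and $\rho=1/2$, the factor $\rho^a$ is below $2^{-76}$.

The next result lets the targets themselves be chosen adaptively, and it concerns point estimates.

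**Theorem 2 (Adaptive screens and unseen knockouts).** *Let $\theta_0\in\Theta$ satisfy $\|\beta_0\|\le\rho-\varepsilon$, and let $0<\delta<1/2$. There are a prior $\pi$ on $\{\theta\in\Theta:\|\beta-\beta_0\|\le\varepsilon\}$ and constants $c_*,G_*>0$, the constants depending only on $\rho,\kappa,\varepsilon,\delta$, with the following property. Suppose that*

$$G\ge G_*\qquad\text{and}\qquad k\log(NG)\le c_*G.$$

*Draw $\theta\sim\pi$, and run any experiment with $N$ cells and at most $k$ distinct target genes. Each of the following holds with probability at least $1-\delta$.*

*(a) Its estimate $\hat\beta$ satisfies $\|\hat\beta-\beta\|_F\ge(1-\delta)\|\beta_0-\beta\|_F$, and $\|\beta_0-\beta\|_F\ge\varepsilon\sqrt G/5$.*

*(b) Its predictions $\hat\tau_g$ satisfy*

$$\frac1G\sum_{g\text{ never targeted}}\|\hat\tau_g-\tau_g\|^2\ge c\varepsilon^2.$$

Thus the screen improves by at most a factor $1-\delta$ on the guess $\beta_0$, which uses no data.

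### 4.2. A Matching Upper Bound

Let $|T|=k\ge512$ and $\ell=\lfloor k/8\rfloor$. Choose disjoint sets $S,S'\subset T$ of size $4\ell$. Split $S$ into $S_1,S_2,S_3$ of sizes $\ell,2\ell,\ell$, and split $S'$ likewise. Our design consists of:

- the control condition;
- a single-gene knockout of each gene in $T$, with any admissible noise level;
- three joint knockouts of $S$, with $\hat\sigma^2\equiv1$, with $\hat\sigma^2\equiv2$, and with $\hat\sigma^2=2$ on $S_1$ and $1$ elsewhere;
- the three corresponding joint knockouts of $S'$.

Let $r(\theta,\theta')$ be the maximum of $\|\bar z^u-\bar z'^u\|+\|\omega^u-\omega'^u\|_F$ over these conditions.

**Theorem 3 (Randomly perturbed networks attain the exponent).** *Fix $T$ with $512\le k\le G$, admissible $\Sigma$ and $\bar z$, and a zero-diagonal matrix $\beta_0$. Let*

$$\beta=\beta_0+\eta Z/\sqrt G,\qquad \eta>0,\quad \|\beta_0\|+3\eta\le\rho,$$

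*where $Z$ has zero diagonal and independent standard normal entries elsewhere. Put*

$$\Gamma=C\Big(\frac Gk\log\frac1\eta+\log G\Big).$$

*With probability at least $1-C/G$, we have $\theta\in\Theta$ and*

$$\|\beta'-\beta\|_F\le e^{\Gamma}\,r(\theta,\theta')\qquad\text{for every }\theta'\in\Theta. \tag{2}$$

*On this event, $N^*(\theta,T,\varepsilon)\le e^{3\Gamma}/\varepsilon^2$.*

The competitor $\theta'$ is arbitrary, and its noise levels need not equal those of $\theta$. Combining Theorems 1 and 3 gives the trade-off.

**Corollary 4.** *In Theorem 3, suppose also that $\|\beta_0\|+3\eta+\varepsilon\le\rho$. With probability at least $1-C/G$,*

$$c_1\,G/k-C_1\log G\;\le\;\log N^*(\theta,T,\varepsilon)\;\le\;C_1\,(G/k+\log G),$$

*where $c_1,C_1>0$ depend only on $\rho,\kappa,\eta,\varepsilon$. For fixed values of these parameters, $N^*$ is therefore polynomial in $G$ exactly when $k=\Omega(G/\log G)$.*

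For $k>G-\sqrt{2G}-1$, where Theorem 1 does not apply, the lower bound is trivial.

## 5. Discussion

In the model studied here, the two budgets of a screen combine as $k\log N$. Doubling the number of targets has the same order of effect as squaring the number of cells. Generic identifiability from a fixed number of targets is compatible with a sample requirement that is exponential in $G$. Three questions remain.

**Structured Networks:** Theorem 1 applies at sparse networks, but its alternative is generally dense. It does not constrain procedures that assume sparsity, including Bicycle with its $\ell_1$ penalty when that assumption is correct. It shows that, with few targets, such assumptions do work that the data cannot do.

**Simpler Designs:** Theorem 3 uses joint knockouts, control over their noise, and $k\ge512$. We have not shown that single-gene knockouts alone attain the exponent, nor proved an upper bound for count data.

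**Sharp Constants:** When $\eta$ is proportional to $\rho\le1/2$, both bounds have exponent of order $(G/k)\log(1/\rho)$. The leading constant is open.

## Appendix A. Lower Bounds

### A.1. Basic Facts

**(F1)** We have $\|A^P\|\le\rho$. Hence the map $X\mapsto B^PX+X(B^P)^\top$ has an inverse of norm at most $1/(2-2\rho)$ with respect to $\|\cdot\|_F$. Testing (1) against eigenvectors shows that the spectrum of $\omega^u$ lies in $[1/4,\ \kappa/(2-2\rho)]$. The Gaussian KL formula therefore gives

$$\mathrm{KL}(p^u_\theta\,\|\,p^u_{\theta'})\le C\big(\|\bar z^u-\bar z'^u\|^2+\|\omega^u-\omega'^u\|_F^2\big).$$

**(F2)** Since $B+B^\top\succeq2(1-\rho)I$, we have $c\le(B^{-1})_{gg}\le C$. Also, $\tau_g=B^{-1}e_g/(B^{-1})_{gg}$, because $B\tau_g$ is a multiple of $e_g$ and $(\tau_g)_g=1$.

**(F3)** Let $Z$ be standard Gaussian on a linear space $\mathcal S$ of $G\times G$ matrices. It is a conditional expectation of a matrix with i.i.d. standard normal entries, so $\mathbb E\|Z\|\le2\sqrt G$. By Gaussian concentration, $\Pr(\|Z\|>3\sqrt G)\le e^{-G/2}$.

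**(F4)** Reveal $Zv_1,\dots,Zv_q$, where each $v_j$ may depend on earlier answers and on independent randomness. By induction, the conditional law of $Z$ is a translate of the standard Gaussian on $\{X\in\mathcal S:Xv_1=\dots=Xv_q=0\}$.

### A.2. What a Target Reveals

For $\theta\in\Theta$, define

$$\mathcal V_m(T)=\operatorname{span}\{\omega e_i,\ A^je_i,\ A^j\omega A^\top e_i:\ i\in T,\ 0\le j<m\}.$$

Its dimension is at most $|T|(2m+1)$.

**Lemma 5.** *Let $\theta,\theta'\in\Theta$ share $\Sigma$ and $\bar z$. Suppose that $\Delta=A'-A$ satisfies $\Delta\omega+\omega\Delta^\top=0$ and annihilates $\mathcal V_m(T)$. Then every condition with targets $P\subseteq T$ satisfies*

$$\mathrm{KL}(p^u_\theta\,\|\,p^u_{\theta'})\le C|P|\,\rho^{2m}\|\Delta\|^2.$$

*Proof.* For $i\in T$ we have $\Delta^\top e_i=-\omega^{-1}\Delta\omega e_i=0$. So the rows of $\Delta$ in $T$ vanish, and $B'^P=B^P-\Delta$.

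Let $\mathcal X=\operatorname{span}\{e_i,\ \omega A^\top e_i:i\in T\}$. The range of $A^P-A$ lies in $\mathcal X$. By induction, $(A^P)^j\mathcal X\subseteq\sum_{l\le j}A^l\mathcal X$. Hence

$$\Delta(A^P)^j\mathcal X=0\qquad(0\le j<m). \tag{3}$$

*Means.* The shift $\mu=\bar z^u-\bar z$ solves $B^P\mu=w$, where $w_i=\hat\alpha_i-\bar z_i$ on $P$ and $w_i=0$ elsewhere. Thus $w\in\mathcal X$ and $\|\mu\|\le C\sqrt{|P|}$. Since

$$\mu=\sum_{j<m}(A^P)^jw+(A^P)^m\mu,$$

equation (3) gives $\|\Delta\mu\|\le C\sqrt{|P|}\,\rho^m\|\Delta\|$. The shift $\mu'$ under $\theta'$ solves $B'^P\mu'=w$ with the same $w$. So $\mu'-\mu=(B'^P)^{-1}\Delta\mu$ obeys the same bound.

*Covariances.* Let $\Sigma^u$ be the noise matrix in condition $u$. The difference $D=\omega^u-\omega$ solves $B^PD+D(B^P)^\top=Q$, where

$$Q=\Sigma^u-\Sigma-(I-\Pi_P)A\omega-\omega A^\top(I-\Pi_P).$$

The range of $Q$ lies in $\mathcal X$, and $\|Q\|_F\le C\sqrt{|P|}$. By (F1), $\|D\|_F\le C\sqrt{|P|}$.

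Put $\mathcal L(X)=\frac12\big(A^PX+X(A^P)^\top\big)$, a map of norm at most $\rho$. Then $D=\frac12Q+\mathcal LD$, so

$$D=\tfrac12\sum_{j<m}\mathcal L^jQ+\mathcal L^mD.$$

The range of $\mathcal L^jQ$ lies in $\sum_{l\le j}(A^P)^l\mathcal X$. By (3), $\|\Delta D\|_F\le C\sqrt{|P|}\,\rho^m\|\Delta\|$.

Finally, $D'=\omega'^u-\omega^u$ solves

$$B'^PD'+D'(B'^P)^\top=\Delta\omega^u+\omega^u\Delta^\top=\Delta D+D\Delta^\top.$$

Both parts of (F1) now give the claim. ∎

### A.3. Proof of Theorem 1

Let $m\ge0$ be the largest integer with $k(2m+1)\le G-\sqrt{2G}-1$. Then $2m\ge a$.

The skew-symmetric matrices $K$ that annihilate $\omega^{-1}\mathcal V_m(T)$ form a space of dimension $\binom d2$ for some $d\ge\sqrt{2G}+1$. This dimension exceeds $G$. Hence some nonzero such $K$ also satisfies the $G$ linear equations $\operatorname{diag}(K\omega^{-1})=0$.

Scale $\Delta=K\omega^{-1}$ to have norm $\varepsilon$, and put $A'=A+\Delta$. Then $\theta'=(A',\Sigma,\bar z)$ lies in $\Theta$, and Lemma 5 gives the KL bound.

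Now consider an honest experiment that attains diameter below $\varepsilon$ at $\theta$. With $\theta$-probability at least $0.8$, its set contains $\beta$ and has diameter below $\varepsilon$, so it excludes $\beta'$. With $\theta'$-probability at least $0.9$, it contains $\beta'$. The laws of the two transcripts are thus at total variation distance at least $0.7$. Pinsker's inequality and the chain rule give $0.98\le N\cdot Ck\varepsilon^2\rho^a$. ∎

### A.4. Proof of Theorem 2

*The prior.* Let $\omega$ be the control covariance of $\theta_0$, and put

$$\mathcal S=\{\Delta:\ \Delta\omega+\omega\Delta^\top=0,\ \operatorname{diag}\Delta=0\}.$$

Its dimension $d_0$ is at least $G(G-3)/2$. Let $\Delta$ be $\gamma=\varepsilon/(3\sqrt G)$ times a standard Gaussian on $\mathcal S$, and set $\theta_\Delta=(A_0+\Delta,\Sigma,\bar z)$. The prior $\pi$ is the law of $\theta_\Delta$ given $\|\Delta\|\le\varepsilon$. By (F3), this conditioning changes probabilities by at most $e^{-G/2}$. All networks in the support of $\pi$ have control covariance $\omega$.

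*A simulator.* Fix an integer $m$, and write $A=A_0+\Delta$. When a gene $i$ is first targeted, the simulator queries $\Delta\omega e_i$. This determines $\Delta^\top e_i$, and hence $A^\top e_i$. It then queries $\Delta$ successively on $A^je_i$ and $A^j\omega A^\top e_i$ for $j<m$. Each query vector is determined by earlier answers, and there are at most $q=k(2m+1)$ queries in total.

To produce a cell, the simulator takes the matrix $\Delta^\circ\in\mathcal S$ of least Frobenius norm that matches all answers so far and has $\|\Delta^\circ\|\le\varepsilon$. If there is none, it takes $\Delta^\circ=0$. It then samples the requested condition from $\theta_{\Delta^\circ}$.

Suppose that $\|\Delta\|\le\varepsilon$. Then a matching $\Delta^\circ$ exists, and Lemma 5 applies to $\theta_\Delta$ and $\theta_{\Delta^\circ}$ with the current target set. By the chain rule, the KL divergence between the real and simulated transcripts is at most $CNk\rho^{2m}$.

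Choose the least $m$ that makes this at most $\delta^2/2$. The total variation distance is then at most $\delta/2$. Since $m=O(\log(NG))$, we have $q\le\delta G/4$ if $c_*$ is small enough.

*Part (a).* Run the simulated experiment with the unconditioned Gaussian $\Delta$. By (F4), given everything the simulator has seen, $\Delta/\gamma$ is a translate of a standard Gaussian on a space of dimension at least $d_0-qG$. For $G\ge6$, this is at least $(1-\delta)d_0$.

So $\|\hat\beta-\beta\|_F^2/\gamma^2$ stochastically dominates a chi-squared variable with $\lceil(1-\delta)d_0\rceil$ degrees of freedom. Meanwhile, $\|\beta_0-\beta\|_F^2/\gamma^2$ is chi-squared with $d_0$ degrees of freedom, and $\gamma^2d_0\ge\varepsilon^2(G-3)/18$.

By Chebyshev's inequality, both assertions in (a) hold with probability $1-o(1)$ as $G\to\infty$, uniformly over experiments. Passing to $\pi$ and to the real experiment costs at most $e^{-G/2}+\delta/2$.

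*Part (b).* Let $M=[\tau_1,\dots,\tau_G]$. By (F2), $M^{-1}=\operatorname{diag}\big((B^{-1})_{gg}\big)B$. So $M^{-1}$ has bounded norm and diagonal entries in $[c,C]$, and dividing each of its rows by the diagonal entry gives $B$. It follows that on $\Theta$,

$$\|\beta-\beta'\|_F\le C\|M-M'\|_F.$$

Form $\hat M$ from the predictions, with zero columns for the targeted genes. Let $\hat\beta$ belong to a model in $\Theta$ whose response matrix is closest to $\hat M$ in Frobenius norm. Then

$$\|\hat\beta-\beta\|_F^2\le C\|\hat M-M\|_F^2\le C\sum_{g\text{ never targeted}}\|\hat\tau_g-\tau_g\|^2+Ck.$$

By (a), the left side is at least $\varepsilon^2G/100$ with probability at least $1-\delta$. Since $k\le c_*G/\log G$, part (b) follows for large $G$. ∎

## Appendix B. Upper Bound

We bound the rows of $A'-A$ outside $S$. The same argument for $S'$ covers the remaining rows.

### B.1. Notation and Gaussian Estimates

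Let $U$ be the complement of $S$, and let $n=|U|$. Put

$$A_*=A_{UU},\qquad B_*=I-A_*,\qquad H=(2I-A_*)^{-1},\qquad J=A_{US}=[J_1,J_2,J_3],$$

where $J$ is split according to $S_1,S_2,S_3$. The matrices $A_*,J_1,J_2,J_3$ are independent. Define $F=[F_1,F_2,F_3]=B_*^{-1}HJ$, and define $\omega_*$ and $V$ by

$$B_*\omega_*+\omega_*B_*^\top=\Sigma_{UU},\qquad B_*V+VB_*^\top=HJ_1J_1^\top H^\top.$$

When $\|A_*\|\le\rho$, the singular values of $B_*$, $H$ and $\omega_*$ lie in $[c,C]$. By (F3), $\|A\|\le\rho$ except with probability $e^{-G/2}$.

For an $n\times n$ matrix $\Delta$ and a diagonal matrix $E$, define the seminorm

$$\nu(\Delta,E)=\|\Delta\omega_*+\omega_*\Delta^\top+E\|_F+\|\Delta V+V\Delta^\top\|_F+\|\Delta F_2\|_F.$$

Write $s_j(M)$ for the $j$-th largest singular value. For a $p\times q$ matrix, write $s_{\min}=s_{\min(p,q)}$. Call a Gaussian vector or matrix *$\gamma$-spread* if the joint covariance of its entries is at least $\gamma^2I$.

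For a $\gamma$-spread vector $x\in\mathbb R^p$, bounding the density on a ball gives

$$\Pr(\|x\|\le t)\le\Big(\frac{et^2}{p\gamma^2}\Big)^{p/2}. \tag{4}$$

For a $\gamma$-spread matrix $M$ with both dimensions at most $G$,

$$\Pr(s_{\min}(M)\le t)\le G^{3/2}t/\gamma. \tag{5}$$

To see (5), assume that $M$ is tall. By conditioning on an independent summand, assume also that its entries are independent with variance $\gamma^2$. If $s_{\min}(M)\le t$, some column lies within $\sqrt G\,t$ of the span of the others. For each column, this has probability at most $\sqrt G\,t/\gamma$.

### B.2. Reduction to Linear Equations

**Lemma 6.** *Let $\theta,\theta'\in\Theta$ and $r=r(\theta,\theta')$. Put $\Delta=(A'-A)_{UU}$, $\Delta_S=(A'-A)_{US}$ and $E=(\Sigma'-\Sigma)_{UU}$. Then*

$$\nu(\Delta,E)+\|\Delta F_3\|_F\le C\sqrt G\,r,\qquad \|\Delta_S\|_F\le C(r+\|\Delta\|_F).$$

*Proof.* Put $X=HJ$, and consider a joint knockout of $S$ with noise matrix $\hat\Sigma$ on $S$. Substitution in (1) verifies that

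$$\omega^u_{SS}=\tfrac12\hat\Sigma,\qquad \omega^u_{US}=\tfrac12X\hat\Sigma,\qquad \omega^u_{UU}=\omega_*+\tfrac12X\hat\Sigma X^\top+V(\hat\Sigma),$$

where $B_*V(\hat\Sigma)+V(\hat\Sigma)B_*^\top=X\hat\Sigma X^\top$.

Subtracting the Lyapunov equations of $\theta$ and $\theta'$ shows that

$$\Pi_S(A'-A)\omega^u+\omega^u(A'-A)^\top\Pi_S+\Pi_S(\Sigma'-\Sigma)$$

has Frobenius norm at most $Cr$. Its $US$ block is $\frac12\Xi\hat\Sigma$, where $\Xi=\Delta_S+\Delta X$. So $\|\Xi\|_F\le Cr$, which proves the second claim.

Its $UU$ block is $E+M+M^\top$, where $M=\frac12\Xi\hat\Sigma X^\top+\Delta(\omega_*+V(\hat\Sigma))$. Therefore

$$\big\|\Delta(\omega_*+V(\hat\Sigma))+(\omega_*+V(\hat\Sigma))\Delta^\top+E\big\|_F\le Cr.$$

The map $V(\cdot)$ is linear. Taking twice the first joint condition minus the second bounds the first term of $\nu$. Taking the third minus the first bounds the second term.

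For $i\in S$, let $\mu_i=-\bar z_i\tau_i$ and $\mu_i'$ be the mean shifts of the single-gene knockout under the two models. Both $B\mu_i$ and $B'\mu_i'$ vanish on $U$. Hence

$$(A'-A)_{U,:}\,\mu_i=B'_{U,:}(\mu_i'-\mu_i).$$

By (F2) and $\bar z_i\ge1$, this gives $\|(A'-A)_{U,:}B^{-1}e_i\|\le Cr$.

Let $Y$ have $S$-block $I$ and $U$-block $B_*^{-1}J$. Then $BY$ vanishes on $U$ and has bounded norm, so $Y=(B^{-1})_{:,S}(BY)_{S,:}$. It follows that

$$\|\Delta_S+\Delta B_*^{-1}J\|_F\le C\sqrt G\,r.$$

Subtracting $\Xi$ and using $B_*^{-1}-H=B_*^{-1}H$ gives $\|\Delta F\|_F\le C\sqrt G\,r$. ∎

It remains to show that these linear equations are stably injective. The three groups of targets do this in turn.

### B.3. The First Group Excites Every Direction

**Lemma 7.** *With probability at least $1-C/G$, we have $V\succeq\lambda I$, where*

$$\lambda=\exp\Big(-C\Big(\frac Gk\log\frac1\eta+\log G\Big)\Big).$$

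*Proof.* Put $m=\lceil n/\ell\rceil\le CG/k$. Let $\mathcal K_j$ be the span of the columns of $J_1,A_*J_1,\dots,A_*^{j-1}J_1$, with $\mathcal K_0=0$. Let $Q_j$ and $O_j$ be orthonormal bases of $\mathcal K_j\cap\mathcal K_{j-1}^\perp$ and $\mathcal K_j^\perp$. Define

$$M_0=J_1,\qquad M_j=O_j^\top A_*Q_j\quad(1\le j<m),\qquad h_j=s_{\min}(M_j).$$

*Conditional law.* We claim that, given $J_1,A_*Q_1,\dots,A_*Q_{j-1}$, the matrix $M_j$ is $\gamma$-spread with $\gamma=\eta/\sqrt{2G}$. The matrix $M_0$ is $\gamma$-spread unconditionally.

For $j\ge1$, let $\Pi$ project onto $\mathcal K_{j-1}^\perp$. By (F4), the remaining randomness in $A_*$ is $\eta/\sqrt G$ times a standard Gaussian on

$$\mathcal S=\{X:\ X=X\Pi,\ \operatorname{diag}X=0\}.$$

Within $\{X:X=X\Pi\}$, the orthogonal complement of $\mathcal S$ is $\{D\Pi: D\text{ diagonal}\}$.

A linear functional $\langle Y,M_j\rangle$ equals $\langle X,A_*\rangle$ with $X=O_jYQ_j^\top$. Here $X=\Pi X\Pi$, $X^2=0$ and $\|X\|_F=\|Y\|_F$. Since $\operatorname{tr}X^2=0$, the symmetric part of $X$ has norm $\|X\|_F/\sqrt2$. Thus

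$$|\langle X,D\Pi\rangle|=\big|\big\langle\tfrac12(X+X^\top),\Pi D\Pi\big\rangle\big|\le\|X\|_F\|D\Pi\|_F/\sqrt2.$$

So the projection of $X$ onto $\mathcal S$ has squared norm at least $\|Y\|_F^2/2$, which proves the claim.

Inductively, each $M_j$ has full rank almost surely and has size $n_j\times\ell$, where $n_j=n-j\ell$. In particular, $\mathcal K_m=\mathbb R^U$.

*Singular values.* Suppose that $n_j\ge2\ell$ and $t\le1$. Take a $t$-net of the unit sphere of $\mathbb R^\ell$ with at most $(3/t)^\ell\le(3/t)^{n_j/2}$ points. By (4), conditionally on the past,

$$\Pr(h_j\le t,\ \|M_j\|\le1)\le\Big(\frac3t\cdot\frac{4et^2}{n_j\gamma^2}\Big)^{n_j/2}=\Big(\frac t{t_j}\Big)^{n_j/2},\qquad t_j=\frac{n_j\eta^2}{24eG}.$$

Hence $\xi_j=\max\{0,\log(t_j/h_j)\}\,\mathbf 1_{\|M_j\|\le1}$ has conditional tail at most $e^{-x}$. Its conditional mean of $e^{\xi_j/2}$ is therefore at most $2$. By Markov's inequality, $\sum_j\xi_j\le2m+2\log G$ except with probability $1/G$. Over the same indices,

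$$\sum_j\log(G/n_j)\le\frac1\ell\int_0^G\log(G/x)\,dx=\frac G\ell.$$

At most two indices have $n_j<2\ell$. For each of them, (5) gives $h_j\ge\gamma G^{-5/2}$ except with probability $1/G$. Thus, with probability at least $1-C/G$, we have $\|A\|\le\rho$ and

$$L:=\prod_{j<m}\frac3{h_j}\quad\text{satisfies}\quad\log L\le C\Big(\frac Gk\log\frac1\eta+\log G\Big).$$

*Krylov expansion.* On this event, every $h_j\le1$. For $j\ge1$, each unit vector in $\mathcal K_{j+1}$ can be written as $A_*x_1+x_0$ with $x_0,x_1\in\mathcal K_j$, $\|x_1\|\le1/h_j$ and $\|x_0\|\le2/h_j$. Each unit vector in $\mathcal K_1$ is $J_1b$ with $\|b\|\le1/h_0$. By induction, every $x\in\mathbb R^U$ has the form

$$x=\sum_{j<m}A_*^jJ_1b_j,\qquad\sum_j\|b_j\|\le L\|x\|. \tag{6}$$

*The Gramian.* Put $R=HA_*=2H-I$, so that $\|R\|<1$. Following Smith (1968), rewrite the equation for $V$ as $V=RVR^\top+2WW^\top$, with $W=H^2J_1$. Then

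$$y^\top Vy=2\sum_{l\ge0}\|y^\top R^lW\|^2.$$

For $j<m$, the matrix

$$H^{m+1}A_*^jJ_1=R^j\Big(\frac{I+R}2\Big)^{m-1-j}W$$

is a convex combination of the matrices $R^lW$. Therefore $x=(H^\top)^{m+1}y$ satisfies $\|x^\top A_*^jJ_1\|\le(y^\top Vy)^{1/2}$.

Taking the inner product of (6) with $x$ gives $\|x\|\le L(y^\top Vy)^{1/2}$. Since $\|x\|\ge3^{-m-1}\|y\|$, we obtain $V\succeq(3^{m+1}L)^{-2}I$. ∎

### B.4. The Second Group Controls the Drift

**Lemma 8.** *There is an event $\mathcal E$ of probability at least $1-C/G$, determined by $(A_*,J_1,J_2)$, on which $\|A_*\|\le\rho$ and, for all $\Delta$ and all diagonal $E$,*

$$\|\Delta\|_F\le\Lambda\big(\|E\|+\nu(\Delta,E)/\lambda\big),\qquad\Lambda=(G/\eta)^C.$$

*Proof.* Restrict to $\|A_*\|,\|J_2\|\le\rho$ and $V\succeq\lambda I$. Diagonalize

$$\tilde V=\omega_*^{-1/2}V\omega_*^{-1/2}=O\operatorname{diag}(d_1,\dots,d_n)O^\top,\qquad d_1\ge\dots\ge d_n\ge c\lambda.$$

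The matrix $\tilde B=\omega_*^{-1/2}B_*\omega_*^{1/2}$ satisfies $\|\tilde B\|\le C$ and

$$\tilde B+\tilde B^\top=\omega_*^{-1/2}\Sigma_{UU}\omega_*^{-1/2}\succeq cI.$$

Moreover, $\tilde B\tilde V+\tilde V\tilde B^\top$ has rank at most $\ell$.

*Separation.* If $b\ge a+\ell$, the span of eigenvectors $a,\dots,b$ therefore contains a unit vector $v$ in the kernel of $\tilde B\tilde V+\tilde V\tilde B^\top$. For this vector,

$$0=v^\top\tilde B\tilde Vv=d_a\,v^\top\tilde Bv+v^\top\tilde B(\tilde V-d_aI)v\ge c\,d_a-C(d_a-d_b).$$

Hence

$$|d_a-d_b|\ge c\max(d_a,d_b)\qquad\text{whenever }|a-b|\ge\ell. \tag{7}$$

*Entries far from the diagonal.* Put $\tilde\Delta=O^\top\omega_*^{-1/2}\Delta\,\omega_*^{1/2}O$. Define

$$M_{ab}=\tilde\Delta_{ab}+\tilde\Delta_{ba},\qquad M'_{ab}=d_b\tilde\Delta_{ab}+d_a\tilde\Delta_{ba}.$$

These matrices arise from $\Delta\omega_*+\omega_*\Delta^\top$ and $\Delta V+V\Delta^\top$ by congruence with $O^\top\omega_*^{-1/2}$. So $\|M\|_F\le C(\nu+\sqrt G\|E\|)$ and $\|M'\|_F\le C\nu$.

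We have $(d_b-d_a)\tilde\Delta_{ab}=M'_{ab}-d_aM_{ab}$. By (7), the part of $\tilde\Delta$ with $|a-b|\ge\ell$ satisfies

$$\|\tilde\Delta_{\rm far}\|_F\le C\big(\sqrt G\|E\|+\nu/\lambda\big).$$

*Entries near the diagonal.* Let $\tilde\Delta_{\rm near}=\tilde\Delta-\tilde\Delta_{\rm far}$ and $\tilde F=O^\top\omega_*^{-1/2}F_2$. Then $\|\tilde F\|\le C$ and $\|\tilde\Delta\tilde F\|_F\le C\nu$. So $\|\tilde\Delta_{\rm near}\tilde F\|_F$ obeys the same bound as $\|\tilde\Delta_{\rm far}\|_F$.

Given $(A_*,J_1)$, and before restricting $J_2$, the matrix $\tilde F$ is $(c\eta/\sqrt G)$-spread. For each $a$, consider its submatrix with rows $\{b:|a-b|<\ell\}$. This submatrix has fewer than $2\ell$ rows and exactly $2\ell$ columns. By (5) and a union bound, all these submatrices have $s_{\min}\ge c\eta G^{-4}$, except with probability $1/G$.

On that event, arguing row by row gives

$$\|\tilde\Delta_{\rm near}\|_F\le C\eta^{-1}G^4\|\tilde\Delta_{\rm near}\tilde F\|_F.$$

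Since $\|\Delta\|_F\le C\|\tilde\Delta\|_F$, the lemma follows. ∎

### B.5. The Third Group Controls the Noise

A diagonal $E$ with many large entries forces $\Delta$ to have many large singular values, which fresh targets will detect. A diagonal $E$ with few large entries belongs to a small family. The next lemma balances these two effects across scales.

Put

$$w=\lfloor\ell/16\rfloor\ge4,\qquad j_*=\Big\lceil\frac{\log G}{\log w}\Big\rceil,\qquad \zeta_j=\zeta^{2^j}.$$

Here $\zeta=(\eta/G)^{C'}$, and the constant $C'$ is sufficiently large relative to the exponent in $\Lambda$.

**Lemma 9.** *With probability at least $1-C/G$, all $\Delta$ and all diagonal $E$ satisfy*

$$\|E\|\le\zeta_{j_*}^{-1}\big(\nu(\Delta,E)/\lambda+\|\Delta F_3\|_F\big).$$

*Proof.* Condition on a value of $(A_*,J_1,J_2)$ in $\mathcal E$. It suffices to bound the probability that $\|J_3\|\le\rho$ and the inequality fails. After scaling, a violating pair has

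$$\|E\|=1,\qquad\nu\le\lambda\zeta_{j_*},\qquad\|\Delta F_3\|_F\le\zeta_{j_*}.$$

Let $p_j$ count the diagonal entries of $E$ of absolute value at least $\zeta_j$. We have $p_0\ge1$ and $p_{j_*}\le G\le w^{j_*}$. So some $j<j_*$ satisfies $p_{j+1}\le wp_j$.

*A net.* Fix $j<j_*$ and $1\le p\le G$. Let $\mathcal A$ be the set of all pairs with $\|E\|=1$, $\nu\le\lambda\zeta_{j_*}$, $p_j=p$ and $p_{j+1}\le wp$. This set does not depend on $J_3$.

Round each entry of $E$ toward zero to a multiple of $\zeta_{j+1}=\zeta_j^2$. At most $wp$ entries remain nonzero, so the number of possible outcomes is at most

$$(1+2G/\zeta_j^2)^{wp}\le\zeta_j^{-3wp}.$$

Choose one representative $(\Delta^\circ,E^\circ)\in\mathcal A$ for each outcome that occurs. A pair in $\mathcal A$ and its representative satisfy $\|E-E^\circ\|\le2\zeta_j^2$. Applying Lemma 8 to their difference gives $\|\Delta-\Delta^\circ\|_F\le4\Lambda\zeta_j^2$.

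Since $\|F_3\|\le C$ when $\|J_3\|\le\rho$, a violating pair in $\mathcal A$ forces some representative to satisfy

$$\|\Delta^\circ F_3\|_F\le C\Lambda\zeta_j^2. \tag{8}$$

*One representative.* The matrix $\Delta^\circ\omega_*+\omega_*\Delta^{\circ\top}$ is within $\zeta_j/2$ of $-E^\circ$. Its $p$-th singular value is therefore at least $\zeta_j/2$.

Let $q=\lceil p/2\rceil$. Weyl's inequality $s_{2q-1}(M+M^\top)\le2s_q(M)$ gives $s_q(\Delta^\circ\omega_*)\ge\zeta_j/4$. Consequently, $s_q(\Delta^\circ B_*^{-1}H)\ge c\zeta_j$.

Project $\Delta^\circ F_3=\Delta^\circ B_*^{-1}HJ_3$ onto the $q$ leading left singular vectors of $\Delta^\circ B_*^{-1}H$. The result has $q\ell$ entries and is $(c\zeta_j\eta/\sqrt G)$-spread. By (4) and the choice of $C'$, the probability of (8) is at most

$$\big(C\Lambda\zeta_j\sqrt G/\eta\big)^{q\ell}\le\zeta_j^{q\ell/2}\le\zeta_j^{4wp}.$$

A union bound over the representatives gives at most $\zeta_j^{wp}\le\zeta$. Summing over $j$ and $p$ gives at most $G^2\zeta\le1/G$. ∎

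### B.6. Proof of Theorem 3

By Lemmas 6, 8 and 9, with probability at least $1-C/G$, we have $\theta\in\Theta$ and, simultaneously for all $\theta'\in\Theta$,

$$\|(A'-A)_{U,:}\|_F\le C\sqrt G\,\Lambda\,\lambda^{-1}\zeta_{j_*}^{-1}\,r(\theta,\theta').$$

The logarithms of $\Lambda$ and $1/\lambda$ are at most a constant times $(G/k)\log(1/\eta)+\log G$. We check the same for $\log(1/\zeta_{j_*})=C'2^{j_*}\log(G/\eta)$.

- If $k\ge G^{1/3}$, then $w=\lfloor k/128\rfloor\ge4$ gives $\log w\ge c\log G$. So $j_*\le C$, and the bound holds.
- If $k<G^{1/3}$, then $w\ge4$ gives $2^{j_*}\le2\sqrt G$. Moreover,
$$\sqrt G\log(G/\eta)\le CG^{2/3}\log(1/\eta)\le C(G/k)\log(1/\eta).$$

Repeating the argument for $S'$ proves (2).

Finally, take $N_0$ cells from each of the at most $G+7$ conditions. By (F1), each empirical mean and covariance has expected squared error at most $CG^2/N_0$. By Markov's inequality, under every model in $\Theta$, with probability at least $0.9$ all empirical moments are within

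$$r_0=CG^{3/2}/\sqrt{N_0}$$

of the true ones, in the distance that defines $r$.

Let $\mathcal C$ consist of the matrices $\beta'$ of all models in $\Theta$ whose moments are within $r_0$ of the empirical ones. This experiment is honest. At a network satisfying (2), its set has diameter at most $4e^\Gamma r_0$ with probability at least $0.9$.

Choosing $N_0=\lceil CG^3e^{2\Gamma}/\varepsilon^2\rceil$ makes the diameter smaller than $\varepsilon$. After enlarging the constant in $\Gamma$, the total number of cells is at most $e^{3\Gamma}/\varepsilon^2$. ∎
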